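\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Bulk}{\mathsf{Bulk}}
\newcommand{\Cond}{\mathsf{Cond}}
\newcommand{\nm}{\mathsf{nmExt}}
\newcommand{\NM}{\mathsf{NM}}
\newcommand{\hinf}{H_\infty}
\newcommand{\thinf}{\widetilde{H}_\infty}

\title{Explicit Non-Malleable Extractors with Optimal Entropy Loss\\
Above Min-Entropy $C\log((\log n)/\eps)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
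\maketitle

\begin{abstract}
A seeded extractor is non-malleable if its output looks uniform to someone who knows the seed and also the output on a different, adversarially related seed. Dodis, Li, Wooley, and Zuckerman gave the first explicit example, for entropy rate above $1/2$. Later constructions reach much smaller entropies, but lose unspecified constant factors in the trade-off between entropy, output length, and error.

For $n$-bit sources of min-entropy $k\ge C\log((\log n)/\eps)$, where $C$ is an absolute constant, we construct a non-malleable extractor with error $\eps$, output length $\lfloor k/2-\log(1/\eps)\rfloor$, and seed length $O(\log k\cdot\log(n/\eps))$. When $k\le n-O(1)$ and $\eps$ is below an absolute constant, this output length is optimal up to an additive constant.

A second construction handles smaller errors. For every constant $\xi>0$, it outputs $m$ bits using a seed of length $O(\log(n/\eps))$, provided that $k\ge(2+\xi)m+(3+\xi)\log(1/\eps)+O(\log\log n)$. Both constructions are unconditional and run in polynomial time.
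\end{abstract}

\section{Introduction}

In privacy amplification, a problem going back to Bennett, Brassard, and Robert \cite{BBR}, two parties hold a common string $X$ that an eavesdropper finds hard to guess. They wish to turn it into a uniform key by talking in public. The quality of $X$ is measured as follows.

\begin{definition}
A random variable $X$ has \emph{min-entropy} $\hinf(X)=-\log\max_x\Pr[X=x]$. If $X$ has $n$ bits, its \emph{entropy rate} is $\hinf(X)/n$.
\end{definition}

\noindent{\bf Notation.} Logarithms are binary. For a random bit string $A$ and a random variable $B$, we write $\dist(A\mid B)$ for the statistical distance between $(A,B)$ and $(U,B)$, where $U$ is uniform and independent of $B$. ``Explicit'' means computable in deterministic polynomial time. Throughout, $n\ge4$, $k\le n$, and $m$ are positive integers, and $0<\eps\le1/2$.

\begin{definition}
We call $\Ext:\zo^n\times\zo^d\to\zo^m$ a \emph{strong $(k,\eps)$-extractor} if $\dist(\Ext(X,Y)\mid Y)\le\eps$ whenever $\hinf(X)\ge k$ and the seed $Y$ is uniform and independent of $X$.
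\end{definition}

Strong extractors settle the problem when the eavesdropper only listens. Their best output length is known: the leftover hash lemma \cite{ILL} achieves $k-2\log(1/\eps)$, and Radhakrishnan and Ta-Shma \cite{RT} showed that this is optimal up to an additive constant. For an adversary who can also alter messages, Dodis and Wichs \cite{DW} proposed a stronger object.

\begin{definition}
We call $\nm:\zo^n\times\zo^d\to\zo^m$ a \emph{$(k,\eps)$-non-malleable extractor} if, for all $X,Y$ as above and every map $\adv:\zo^d\to\zo^d$ without fixed points,
\[
\dist\bigl(\nm(X,Y)\bigm|\nm(X,\adv(Y)),Y\bigr)\le\eps .
\]
\end{definition}

If $\adv$ flips the first bit, the two outputs together form a strong $(k,2\eps)$-extractor. So for $k\le n-O(1)$ and $\eps$ below an absolute constant, the bound of \cite{RT} gives
\begin{equation}\label{eq:limit}
m\le k/2-\log(1/\eps)+O(1).
\end{equation}
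We call $k-2m$ the \emph{entropy loss}. Dodis and Wichs showed non-constructively that min-entropy $2m+2\log(1/\eps)+\log d+O(1)$ suffices. (This is the form quoted in \cite{Li23}; the version in \cite{DLWZ} has $3\log(1/\eps)$.) Gur and Shinkar \cite{GS} proved that min-entropy $\Omega(\log\log n)$ is necessary.

The first explicit construction is due to Dodis, Li, Wooley, and Zuckerman \cite{DLWZ}. At entropy rate $\delta$, their main theorem gives $\beta n$ output bits with error $2^{-\gamma n}$ and an $n$-bit seed, provided that
\begin{equation}\label{eq:dlwz}
2\beta+2\gamma<\delta-1/2 .
\end{equation}
For long outputs, its running time rests on a conjecture about primes. Cohen, Raz, and Segev \cite{CRS} gave an unconditional construction with short seeds, and Li \cite{Li12} went slightly below rate $1/2$. Chattopadhyay, Goyal, and Li \cite{CGL} reached polylogarithmic entropy. After further progress, including \cite{Coh,CL,Li17}, two results of Li are the closest to ours.

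\begin{itemize}
\item For each constant $\xi>0$ there is a constant $C$ such that one can output $(1-\xi)k/2$ bits with seed length $d=C\log(n/\eps)$, whenever $k\ge C\log(d/\eps)$ \cite[Theorem 1.10]{Li23}.
\item For $k\ge\delta n$ and $\eps\ge2^{-b_\delta n}$, where $b_\delta>0$ is a constant, one can output $k/2-O(\log(1/\eps)+1)$ bits with an $n$-bit seed \cite[Theorem 1.7]{Li26}. This extends to $k\ge Cn/\log n$ for larger errors. It also holds in a two-source model with several tamperings, which we do not consider.
\end{itemize}

Neither result gives the coefficient of $\log(1/\eps)$ in \eqref{eq:limit}. Our first theorem attains \eqref{eq:limit}, down to entropies of the smallest possible order.

\begin{theorem}\label{thm:loss}
There is an absolute constant $C$ such that, whenever $k\ge C\log((\log n)/\eps)$, there is an explicit $(k,\eps)$-non-malleable extractor on $n$-bit sources with output length
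\[
m=\lfloor k/2-\log(1/\eps)\rfloor .
\]
Its seed length is $O(\log n+\mu\log(k/\mu))$, where $\mu=\lceil\log((k\log n)/\eps)\rceil$.
\end{theorem}

The seed length is $O(\log(n/\eps))$ when $\log(1/\eps)=\Theta(k)$. In general it is inherited from an ordinary strong extractor, through a reduction (Theorem~\ref{thm:reduction}).

Theorem~\ref{thm:loss} shares a restriction with both results of Li: the error is at least $2^{-ck}$ for an unspecified small constant $c$. Our second theorem allows every $c<1/3$.

\begin{theorem}\label{thm:error}
For every constant $\xi>0$ there is a constant $C$ such that, whenever
\[
k\ge(2+\xi)m+(3+\xi)\log(1/\eps)+C\log\log n,
\]
there is an explicit $(k,\eps)$-non-malleable extractor on $n$-bit sources with output length $m$ and seed length at most $C\log(n/\eps)$.
\end{theorem}

Thus, for positive constants $\beta,\gamma$ and $\delta\le 1$ and for large $n$, condition \eqref{eq:dlwz} can be replaced by
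\[
2\beta+3\gamma<\delta ,
\]
with a seed of $O(n)$ bits in place of $n$. Since \eqref{eq:dlwz} forces $\gamma<1/4$, the new region strictly contains the old one. For $\gamma$ below a fixed multiple of $\delta$, Theorem~\ref{thm:loss} reaches the boundary $2\beta+2\gamma=\delta$. We do not reach this boundary for all $\gamma$.

Theorem~\ref{thm:error} also gives two-round privacy amplification with pre-application robustness $2^{-s}$ whenever $(7+\xi)s+O(\log n)\le k<n$ (Theorem~\ref{thm:pa}).

\medskip\noindent{\bf Organization.} Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:ext} presents both extractors and reduces their analysis to two estimates, which are proved in Sections~\ref{sec:second} and~\ref{sec:char}. Section~\ref{sec:pa} treats privacy amplification.

\section{Overview of the Constructions}\label{sec:overview}

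A prime always marks a value computed with the tampered seed $y'=\adv(y)$. Both constructions start with the advice technique of \cite{CGL}. We hash $x$ to a short fingerprint $v$, and use $v$ to select one symbol of a Reed--Solomon encoding of $y$. This symbol and the fingerprint almost always distinguish the two executions. Li's two-source non-malleable extractor \cite{Li23} then yields a key $w$ that is nearly uniform given $w'$ and $x$. The usual analysis fixes $v$ and $v'$ and extracts from the entropy that remains. This wastes a large multiple of $\log(1/\eps)$ bits.

The first construction recovers these bits. Its output consists of a short block $z_0$, a long block $z_1$, and a short block $z_2$. The block $z_0$ is used to extract the keys for $z_1$ and $z_2$ from $y$. We analyze $z_2$ by counting collisions over the whole source, without fixing the fingerprints. For any one pair of inputs, the earlier steps reveal little about $y$. Moreover, a colliding pair shares $z_0$, and hence shares the last key. This is enough to make the calculation behind the leftover hash lemma work. One difficulty is that the later tampered keys may help to predict $z_0$. We therefore compute $z_0$ by a hash function with so few bad keys that we can take a union bound over those tampered keys.

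The second construction uses a fingerprint of only about $\log(1/\eps)$ bits. One key derived from it is bad with probability much larger than $\eps$. So we derive a constant number of keys and add the resulting hash values. Successive keys are \emph{shorter}, but come from \emph{longer} pieces of the seed. When studying one key, we can then condition on the earlier pieces of the seed and take a union bound over the later keys. As a result, the failure probabilities multiply. Finally, a random shift depending on $v$ gives cancellation between different fingerprints. Only the entropy of $v'$ is lost, which accounts for the third $\log(1/\eps)$ in Theorem~\ref{thm:error}.

\section{Preliminaries}\label{sec:prelim}

We write $|z|$ for the length of a string $z$, and $z|_i$ for its first $i$ bits. We identify $\zo^f$ with $\F_{2^f}$ linearly. Once a binary field is specified, $P_y$ is the polynomial whose coefficients, lowest first, are the consecutive blocks of $y$, padded with zeros. Distinct strings of length $d$ give distinct polynomials of degree less than $d$.

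\subsection{Probability distributions}

We use the following elementary facts.
\begin{itemize}
\item[(D1)] $\dist(A\mid B)$ does not increase when $A$ is replaced by a substring, or $B$ by a function of $B$.
\item[(D2)] $\dist(A_1,A_2\mid B)\le\dist(A_1\mid B)+\dist(A_2\mid A_1,B)$, and $\dist(A_1\mid A_2,B)\le2\,\dist(A_1,A_2\mid B)$.
\item[(D3)] If $A$ and $E$ are independent given $B$, then $\dist(A\mid B,E)=\dist(A\mid B)$.
\item[(D4)] Moving $(A,B)$ by statistical distance $\delta$ changes $\dist(A\mid B)$ by at most $2\delta$.
\item[(D5)] The pairs $(a,b)$ with $\Pr[A=a\mid B=b]>2^{1-|A|}$ have total probability at most $2\,\dist(A\mid B)$.
\end{itemize}

Let $X$ and $Y$ be independent. A function $\Pi$ of $(X,Y)$ is a \emph{transcript} if each level set $\{\Pi=\pi\}$ is a product $\mathcal X_\pi\times\mathcal Y_\pi$. Then $X$ and $Y$ are independent given $\Pi$. Appending to $\Pi$ a function of $(X,\Pi)$, or a function of $(Y,\Pi)$, gives another transcript.

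\subsection{Average conditional min-entropy}

Following \cite{DORS}, put $\thinf(X\mid E)=-\log\sum_e\max_x\Pr[X=x,E=e]$. Further conditioning on a variable with at most $2^b$ values lowers this by at most $b$. Replacing $E$ by a function of $E$ does not lower it.

In the next two lemmas, $\Ext$ is a strong $(\kappa,\eta)$-extractor with $j$ output bits.

\begin{lemma}\label{lem:weights}
For a nonnegative function $g$ on the source space and a seed $t$, let
\[
\delta_g(t)=\frac12\sum_w\Bigl|\sum_{x:\,\Ext(x,t)=w}g(x)-2^{-j}\|g\|_1\Bigr| .
\]
Then $\E_t\,\delta_g(t)\le\eta\|g\|_1+2^\kappa\|g\|_\infty$. Consequently, if $U$ is a uniform seed independent of $(X,E)$, then $\dist(\Ext(X,U)\mid U,E)\le\eta+2^{\kappa-\thinf(X\mid E)}$.
\end{lemma}

\begin{proof}
If $\|g\|_1>2^\kappa\|g\|_\infty$, apply the extractor property to $g/\|g\|_1$. Otherwise use $\delta_g(t)\le\|g\|_1$. For the consequence, take $g(x)=\Pr[X=x,E=e]$ and sum over $e$.
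\end{proof}

The following is a form of the basic step in alternating extraction, as used in \cite{DW,CGL,Coh}.

\begin{lemma}\label{lem:transfer}
Let $X,Y$ be independent, with a transcript $\Pi$. Let $S$ be a function of $Y$, let $T,J$ be functions of $(X,\Pi)$, and let $R$ be a function of $(Y,J,\Pi)$ with values in $\zo^\rho$. Then
\[
\dist(\Ext(S,T)\mid R,X,\Pi)\le\dist(T\mid J,\Pi)+\eta+2^{\kappa+\rho-\thinf(S\mid\Pi)} .
\]
\end{lemma}

\begin{proof}
Let $\delta(\pi,t,\omega)\in[0,1]$ be $\dist(\Ext(S,t)\mid R(Y,\omega,\pi))$, computed given $\Pi=\pi$. By conditional independence, the left side equals $\E\,\delta(\Pi,T,J)$. Replacing $T$ by an independent uniform string changes this by at most $\dist(T\mid J,\Pi)$. Lemma~\ref{lem:weights} gives $\E_t\,\delta(\pi,t,\omega)\le\eta+2^{\kappa+\rho-\hinf(S\mid\Pi=\pi)}$, and we average over $(\pi,\omega)$.
\end{proof}

\subsection{Fourier analysis and a hash family}

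Characters of $\zo^m$ take values in $\{\pm1\}$. We need the non-uniform XOR lemma of \cite{DLWZ}, with an exceptional event added.

\begin{lemma}\label{lem:xor}
Let $Z,Z'\in\zo^m$ and let $\mathcal G$ be an event. Suppose that $|\E[\one_{\mathcal G}\,\chi(Z)\chi'(Z')]|\le\alpha$ for all characters $\chi\ne1$ and $\chi'$. Then $\dist(Z\mid Z')\le\Pr[\text{not }\mathcal G]+2^m\alpha$.
\end{lemma}

\begin{proof}
Put $F(z,z')=\Pr[\mathcal G,Z=z,Z'=z']-2^{-m}\Pr[\mathcal G,Z'=z']$. The sum $\sum_{z,z'}F(z,z')\chi(z)\chi'(z')$ vanishes for $\chi=1$, and otherwise has absolute value at most $\alpha$. Parseval and Cauchy--Schwarz give $\|F\|_1\le2^m\alpha$. The complement of $\mathcal G$ contributes at most its probability to the distance.
\end{proof}

Let $r\ge2$ be even. For $x\in\F_{2^n}$, let $Q_x$ be the polynomial over $\F_2$ whose $rn$ coefficients are the bits of $(1,x,\ldots,x^{r-1})$. For a key $w=(\zeta,\sigma)\in\F_{2^f}^2$, define
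\[
H^{r,f}_w(x)=\sigma\,Q_x(\zeta)\in\zo^f .
\]
This is a standard small-bias construction \cite{NN,AGHP}. The moment bound below follows the method of Raz \cite{Raz}, which was also used in \cite{CRS}.

\begin{lemma}\label{lem:hash}
Let $w$ be uniform and $1\le i\le f$.
\begin{enumerate}
\item[(a)] If $x\ne\tilde x$, then $\Pr[H^{r,f}_w(x)|_i=H^{r,f}_w(\tilde x)|_i]\le2^{-i}+rn2^{-f}$.
\item[(b)] For every real function $c$ on $\zo^n$ and every character $\chi\ne1$ of $\zo^i$,
\[
\E_w\Bigl|\sum_xc(x)\chi\bigl(H^{r,f}_w(x)|_i\bigr)\Bigr|^r\le r^{r/2}\|c\|_2^r+rn2^{-f}\|c\|_1^r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Vandermonde determinant, the sum of $Q_x$ over a nonempty set of at most $r$ points is nonzero. It vanishes at $\zeta$ with probability at most $rn2^{-f}$, and otherwise the sum of the hash values is uniform over $\sigma$. This proves (a). For (b), expand the power. Tuples in which every point has even multiplicity contribute at most $(r-1)!!\,\|c\|_2^r$. For every other tuple, the product of characters has mean between $0$ and $rn2^{-f}$.
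\end{proof}

\subsection{Prerequisites from previous work}

\begin{theorem}[Guruswami, Umans, and Vadhan \cite{GUV}]\label{thm:guv}
There is an integer $c_0\ge2$ such that the following hold for all $\kappa\le n$ and $0<\eta\le1/2$.
\begin{enumerate}
\item[(a)] If $\kappa\ge c_0\log(1/\eta)$, there is an explicit strong $(\kappa,\eta)$-extractor on $n$ bits with output length $\lfloor\kappa/2\rfloor$ and seed length at most $c_0\log(n/\eta)$.
\item[(b)] There is an explicit map $\Cond$ on $n$ bits, with seed length $O(\log(n/\eta))$ and output length $O(\kappa+\log(n/\eta))$, with the following property. If $\hinf(X)\ge\kappa$ and $Y$ is an independent uniform seed, then $(\Cond(X,Y),Y)$ is $\eta$-close to a pair $(X^*,Y)$ with $\hinf(X^*\mid Y=y)\ge\kappa$ for all $y$.
\end{enumerate}
\end{theorem}

Repeated extraction, as in \cite{WZ,RRV}, gives the following consequence.

\begin{corollary}\label{cor:bulk}
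There is an integer constant $c_1\ge 2$ such that, with $\mu$ as in Theorem~\ref{thm:loss} and any integer $k'$ with $c_1\mu<k'\le k$, there is an explicit strong $(k',\eps/16)$-extractor on $n$ bits with output length $k'-c_1\mu$ and seed length $O(\log n+\mu\log(k/\mu))$.
\end{corollary}

\begin{proof}
Apply (b) with error $\eps/32$, and put $\eta=2^{-\mu-6}$. Suppose $i$ bits have been output so far. Apply (a) to the condensed source, with a fresh seed of $O(\mu)$ bits and $\kappa=k'-i-\mu-6$. By Lemma~\ref{lem:weights}, this adds error at most $2\eta$. It replaces $\kappa$ by $\lceil\kappa/2\rceil$. Stop when $\kappa<c_0(\mu+6)$. The number of rounds is $O(\log(k/\mu))$ and at most $k$, so together they add error at most $2k\eta\le\eps/32$.
\end{proof}

The next statement is \cite[Theorem 1.11]{Li23}, with entropy rate $3/4$ in the first source.

\begin{theorem}[Li]\label{thm:li}
There is a constant $0<c\le1$ such that, for $c^{-1}\log N\le\kappa\le N$, there is an explicit function $\NM$ on $\zo^N\times\zo^N$ with at least $c\kappa$ output bits and the following property. Let $S,A$ be independent, with $\hinf(S)\ge3N/4$ and $\hinf(A)\ge\kappa$. Let $f,g:\zo^N\to\zo^N$, where $g$ has no fixed point. Then
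\[
\dist\bigl(\NM(S,A)\mid\NM(f(S),g(A))\bigr)\le2^{-c\kappa}.
\]
\end{theorem}

\section{The Non-Malleable Extractors}\label{sec:ext}

\subsection{Generating keys}

We first turn Theorem~\ref{thm:li} into a correlation breaker with advice, in the sense of \cite{CGL,Coh}, with a long output. The counting step is the usual way to make a two-source extractor strong (see \cite{Rao}).

\begin{lemma}\label{lem:key}
There is an absolute integer constant $K$ such that, for all integers $B\ge2$ and $\lambda\ge\log B$, there is an explicit $G:\zo^B\times\zo^{KB}\to\zo^B$ with the following property. Let $X,Y$ be independent, let $A,A'$ be functions of $X$, and let $S,S'$ be functions of $Y$. Suppose that $A\ne A'$ always, $\hinf(A)\ge K\lambda$, and $\hinf(S)\ge(K-1)B$. Then
\[
\dist\bigl(G(A,S)\mid G(A',S'),X\bigr)\le2^{-\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $K\lambda\le B$, since otherwise no such $A$ exists. Split $S=(S_1,S_2)$ with $|S_1|=32B$, split $S'$ likewise, and put $\eta=2^{-\lambda-2}$. Theorem~\ref{thm:guv} gives a strong $(4c_0B,\eta)$-extractor $\Ext$ on $(K-32)B$ bits, with $B$ output bits and seed length $j=O(\lambda\log K)$. Take $K\ge4c_0+99$ so large that $2j+\lambda+2\le cK\lambda$ and that Theorem~\ref{thm:li} applies with $N=32B$ and $\kappa=K\lambda$. Pad $A$ and $A'$ to $N$ bits, truncate $\NM$ to $j$ bits, and set
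\[
G(A,S)=\Ext(S_2,\NM(S_1,A)).
\]

Call $s_1$ \emph{exceptional} if, for some $s_1',t,t'$,
\[
\bigl|\Pr[\NM(s_1,A)=t,\ \NM(s_1',A')=t']-2^{-j}\Pr[\NM(s_1',A')=t']\bigr|>2^{-cK\lambda}.
\]
For each choice of $t,t'$ and of the sign of the difference, there are fewer than $2^{24B}$ such $s_1$. Otherwise the uniform distribution on them, tampered by $s_1\mapsto s_1'$, would contradict Theorem~\ref{thm:li}. Here we use that $(A,A')$ is distributed as $(A,g(A))$ for a random map $g$ that has no fixed point and is independent of $A$.

Since $\hinf(S_1)\ge31B$, the string $S_1$ is exceptional with probability at most $2^{2j+1-7B}\le\eta$. Put $T=\NM(S_1,A)$, $T'=\NM(S_1',A')$, and $\Pi=(S_1,S_1')$. Then
\[
\dist(T\mid T',\Pi)\le\eta+2^{2j-cK\lambda}\le2\eta,\qquad\thinf(S_2\mid\Pi)\ge(K-97)B .
\]
Lemma~\ref{lem:transfer}, with $J=T'$ and $R=G(A',S')$, bounds the required distance by $3\eta+2^{-B}\le2^{-\lambda}$.
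\end{proof}

From now on, $K$ is this constant. We pad the first argument of $G$ with zeros and truncate keys to the required length without comment.

\subsection{Optimal entropy loss}

\begin{theorem}\label{thm:reduction}
There is an absolute constant $C$ such that the following holds. Let $\Delta,d_0$ be positive integers with $d_0\ge\Delta+\log(n/\eps)$ and $k\ge C(\Delta+\log(d_0/\eps))$. Suppose that for every $1\le m_1\le k-\Delta$ there is an explicit strong $(m_1+\Delta,\eps/16)$-extractor $\Bulk:\zo^n\times\zo^{d_0}\to\zo^{m_1}$. Then there is an explicit $(k,\eps)$-non-malleable extractor with seed length $O(d_0)$ and output length $m=\lfloor k/2-\log(1/\eps)\rfloor$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Use Corollary~\ref{cor:bulk}, with $\Delta=c_1\mu$ and $d_0=O(\log n+\mu\log(k/\mu))$. Then $\Delta+\log(d_0/\eps)=O(\mu)$. Also $\mu\le\log k+\log((\log n)/\eps)+1$, so $k/\mu$ exceeds any given constant once the constant in Theorem~\ref{thm:loss} is large enough.
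\end{proof}

The rest of this subsection proves Theorem~\ref{thm:reduction}.

\paragraph{Parameters.}
Let $\lambda=\lceil\log(d_0/\eps)\rceil+\lambda_0$, where the integer $\lambda_0$ is chosen below. Define
\begin{align*}
L&=(K+11)\lambda, & m_2&=\Delta+2L+\lambda, & \eta&=2^{-2m_2-2\lambda-4},\\
m_0&=2c_0(\lambda+\log(1/\eta)), & m_1&=m-m_0-m_2, & \theta&=m_0+\lambda,\\
f&=L+\lceil\log 2n\rceil, & f_2&=\lceil\log(2n/\eta)\rceil, & j&=\max(d_0,2f_2),\\
r&=2\lceil j/\theta\rceil+4, & f_0&=2\theta r+\lceil\log rn\rceil, & B&=2f_0+4f+3L .
\end{align*}
The seed length is $d=(K+c_0+9)B$. We have $L,m_0,m_2=O(\Delta+\lambda)$ and $d=O(d_0+\lambda)$, with constants independent of $\lambda_0$. So we may fix $\lambda_0$ such that $d\le2^\lambda$ and $2^{-\lambda}\le\eps/1000$. Then $d=O(d_0)$. Next fix $C$ so large that $m_1\ge1$ and
\begin{equation}\label{eq:slack}
k\ge m+2L+5\theta+\lambda .
\end{equation}
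Theorem~\ref{thm:guv} gives a strong $(c_0j,\eta)$-extractor $\Ext:\zo^d\times\zo^{m_0/2}\to\zo^j$.

\paragraph{Construction.}
Let $y_0,y_1$ be disjoint substrings of the seed $y$, of lengths $2f$ and $KB$. Take $G$ from Lemma~\ref{lem:key} with parameters $B,\lambda$, and take $P_y$ over $\F_{2^{4\lambda}}$.
\begin{enumerate}
\item Put $v=H^{2,f}_{y_0}(x)|_L$, \ $\tau=v|_{4\lambda}$, \ and $a=P_y(\tau)$.
\item Put $w_0=G((v,a),y_1)|_{2f_0}$ and $z_0=H^{r,f_0}_{w_0}(x)|_{m_0}$. Split $z_0$ into halves $t_1,t_2$.
\item Put $w_1=\Ext(y,t_1)$ and $z_1=\Bulk(x,w_1)$.
\item Put $w_2=\Ext(y,t_2)$ and $z_2=H^{2,f_2}_{w_2}(x)|_{m_2}$.
\end{enumerate}
The output is $z=(z_0,z_1,z_2)$.

\paragraph{Analysis.}
Fix $X$ and $\adv$. Capital letters denote the random values in the two executions, except that we keep the symbols $\tau$ and $a$.

\begin{lemma}\label{lem:w0}
$\dist(W_0\mid W_0',X,Y_0,Y_0')\le7\cdot2^{-\lambda}$.
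\end{lemma}

\begin{proof}
Let $i\le L$. By Lemma~\ref{lem:hash}(a), the collision probability of $V|_i$ given $Y_0$ has mean at most $2^{-k}+2^{-i}+2^{-L}\le3\cdot2^{-i}$. Let $I$ be the indicator that the value taken by $V$ has probability above $2^{\lambda-L}$ given $Y_0$. Markov's inequality gives $\Pr[I=1]\le3\cdot2^{-\lambda}$.

If $(\tau,a)=(\tau',a')$, then $\tau$ is one of the at most $d$ roots of $P_Y-P_{Y'}$. By Cauchy--Schwarz, this has probability at most $(3d\,2^{-4\lambda})^{1/2}\le2^{-\lambda}$.

Consider the transcript $\Omega=(Y_0,Y_0',\tau,\tau',I,a,a')$. For fixed $y$ it takes at most $2^{8\lambda+1}$ values. So, except with probability $2^{-\lambda}$, it restricts $X$ to an event of probability at least $2^{-9\lambda-1}$. For fixed $x$ it takes at most $2^{4f+8\lambda}\le2^{B-\lambda}$ values. So, except with probability $2^{-\lambda}$, it restricts $Y$ to an event of probability at least $2^{-B}$.

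Condition on a value of $\Omega$ outside these four exceptions. Then $a,a'$ are constants, and $(V,a)\ne(V',a')$ always. Moreover, $V$ has min-entropy at least $L-10\lambda-1\ge K\lambda$, and $Y_1$ has min-entropy at least $(K-1)B$. Lemma~\ref{lem:key} applies and adds error $2^{-\lambda}$.
\end{proof}

\begin{lemma}\label{lem:z0}
$\dist(Z_0\mid Z',Y,V,V')\le10\cdot2^{-\lambda}$.
\end{lemma}

\begin{proof}
Call $\mathcal C\subseteq\zo^n$ \emph{large} if $\Pr[X\in\mathcal C]\ge2^{5\theta-k}$. Given $X\in\mathcal C$, the source then has min-entropy at least $5\theta$. Call a key $w$ \emph{bad} for $\mathcal C$ if, under this conditioning, $H^{r,f_0}_w(X)|_{m_0}$ is not $2^{-\lambda}$-close to uniform. For a bad key, some nontrivial character has bias above $2^{-\theta}$. Since $r\le2^\theta$, Lemma~\ref{lem:hash}(b) bounds the $r$th moment of each bias by $2\cdot2^{-2\theta r}$. Hence the fraction of bad keys for a large set is at most
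\[
2^{m_0+1-\theta r}\le2^{-2j-\lambda}.
\]

A tuple $\Xi=(y_0,y_0',w_0',w_1',w_2')$ defines a map $x\mapsto(v,v',z')$ in which the three keys are held fixed. Let $\mathcal C(x,\Xi)$ be the fiber of this map that contains $x$.

The variables $(Z',Y,V,V')$ determine $W_0$ and the actual tuple $\Xi$. Given these variables, $X$ is restricted to exactly the fiber $\mathcal C(X,\Xi)$. Indeed, for fixed $y$, the value $v'$ determines $w_0'$, and $z_0'$ determines $w_1'$ and $w_2'$. The required distance is therefore at most
\[
2^{-\lambda}+\Pr[\mathcal C(X,\Xi)\text{ is not large}]+\Pr[\mathcal C(X,\Xi)\text{ is large and }W_0\text{ is bad for it}].
\]
The second term is at most $2^{2L+m+5\theta-k}\le2^{-\lambda}$, by \eqref{eq:slack}. For the third, let $(w_1',w_2')$ range over all $2^{2j}$ values, and collect the bad keys of the resulting large fibers through $X$. This set has density at most $2^{-\lambda}$ and is determined by $(W_0',X,Y_0,Y_0')$. By Lemma~\ref{lem:w0}, it contains $W_0$ with probability at most $8\cdot2^{-\lambda}$.
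\end{proof}

\begin{lemma}\label{lem:z1}
$\dist(Z_1\mid Z_0,Z',Y,V,V')\le\eps/16+25\cdot2^{-\lambda}$.
\end{lemma}

\begin{proof}
The transcript $\Pi_0=(Y_0,Y_0',V,V',W_0,W_0')$ has at most $2B$ bits and is a function of $(Y,V,V')$. Both $Z_0$ and $Z_0'$ are functions of $(X,\Pi_0)$. Apply Lemma~\ref{lem:transfer} with $S=Y$, $T=T_1$, $J=Z_0'$, and $R=(W_1',W_2')$. Together with Lemma~\ref{lem:z0}, it gives
\[
\dist(W_1\mid R,X,\Pi_0)\le10\cdot2^{-\lambda}+\eta+2^{c_0j+2j+2B-d}\le12\cdot2^{-\lambda}.
\]
Let $\Gamma=(\Pi_0,R,Z_0,Z')$. It is a function of $(R,X,\Pi_0)$, so $\dist(W_1\mid X,\Gamma)\le12\cdot2^{-\lambda}$. It is also a function of $(Y,V,V',Z_0,Z')$. Since $k\ge2m$,
\[
\thinf(X\mid\Gamma)\ge k-2L-m_0-m\ge m_1+\Delta+\lambda .
\]
Lemma~\ref{lem:weights} and (D4) now give $\dist(Z_1\mid W_1,\Gamma)\le\eps/16+25\cdot2^{-\lambda}$.

Finally, $(W_1,\Gamma)$ is a transcript: after $\Pi_0$, append $(Z_0,Z_0')$, then $(W_1,R)$, then $(Z_1',Z_2')$. Given this transcript, $Z_1$ is a function of $X$. So (D3) lets us add $Y$ to the conditioning.
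\end{proof}

The last block is handled by the second moment estimate of Section~\ref{sec:second}.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
By Lemmas~\ref{lem:z0} and~\ref{lem:z1},
\[
\dist(Z_0,Z_1\mid Z',Y,V,V')\le\eps_1:=\eps/16+35\cdot2^{-\lambda}.
\]
We apply Theorem~\ref{thm:second} with
\[
\Pi=(\Pi_0,T_1,T_1',W_1,W_1'),\qquad T=T_2,\qquad J=(T_1,Z_1,Z_0',Z_1').
\]
Here $\Pi$ is a transcript of at most $b=3B$ bits, and $T,J$ are functions of $(X,\Pi)$. The key $W_2'$ is a function of $(Y,J)$. The hash in Step 4 has collision probability at most $2^{-m_2}+\eta$, and $c_0j+2b+j+\log(1/\eta)\le d$. So all hypotheses hold.

The pair $(J,\Pi)$ is a function of $(T_1,Z_1,Z',Y,V,V')$, so (D2) gives $\dist(T\mid J,\Pi)\le2\eps_1$. Also $|T|+|J|=2(m-m_2)$. Therefore
\[
\dist(Z_2\mid Z_0,Z_1,Z',Y)\le4\eps_1+\tfrac12\bigl(2^{2m-k}+12\cdot2^{2m_2}\eta\bigr)^{1/2}\le4\eps_1+\eps/2+2^{-\lambda}.
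\]
By (D2), $\dist(Z\mid Z',Y)\le13\eps/16+176\cdot2^{-\lambda}\le\eps$.
\end{proof}

\subsection{Smaller errors}\label{sec:small}

\begin{theorem}\label{thm:small}
For every positive integer $\Lambda$ there is a constant $C_\Lambda$ such that the following holds. Let $m,s,\lambda$ be positive integers with $\lambda\ge C_\Lambda\log\log n$, and suppose that
\[
k=2m+3s+(4K+12)\lambda\le\min(n,\Lambda\lambda).
\]
Then there is an explicit $(k,2^{-s})$-non-malleable extractor on $n$ bits with output length $m$ and seed length $O_\Lambda(\lambda+\log n)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $s=\lceil\log(1/\eps)\rceil$. If $m\ge C'(s+\log\log n)$ for a sufficiently large $C'=C'(\xi)$, then \cite[Theorem 1.10]{Li23}, as stated in the introduction, already gives the conclusion. Otherwise apply Theorem~\ref{thm:small} with
\[
\Lambda=\lceil(4K+12)(1+3/\xi)\rceil,\qquad
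\lambda=\Bigl\lceil\max\Bigl(\frac{\xi(m+s)}{4K+12},\ C_\Lambda\log\log n\Bigr)\Bigr\rceil .
\]
The entropy required is at most $(2+\xi)m+(3+\xi)s+O(\log\log n)$, and the seed length is $O(s+\log n)$.
\end{proof}

\paragraph{Parameters.}
We reuse letters from the previous subsection with new values. Put $R=4\Lambda$, $\ell=s+(4K+2)\lambda$, and $f_0=k+\lceil\log2n\rceil$. For $i=R,R-1,\ldots,1$, let $r_i$ be the least even integer with
\[
\lambda r_i\ge2R\lambda+2m+4\lambda+4\sum_{j>i}f_j,
\qquad\text{and put}\qquad f_i=kr_i+\lceil\log r_in\rceil .
\]
The seed contains a string $y_*=(y_0,\ldots,y_R)$. Here $|y_0|=2f_0$, and for $i=1,\ldots,R$,
\[
B_i=2f_i+2\sum_{j<i}|y_j|,\qquad|y_i|=KB_i .
\]
Let $r$ be the least even integer with $\lambda r\ge|y_*|+2k$, and let $\F=\F_{2^{\ell+m}}$. The whole seed is $y=(y_a,y_b,y_*)$, where $y_a,y_b\in\F^r$.

Since $R$ and $k/\lambda$ are bounded in terms of $\Lambda$, the seed length is $d=O_\Lambda(\lambda+\log n)$. Choose $C_\Lambda$ so large that $d\le2^\lambda$ and $\lambda\ge R+4$. In particular, $r$ and all the $r_i$ are at most $2^\lambda$. Let $G_i$ be given by Lemma~\ref{lem:key} with parameters $B_i$ and $4\lambda$, truncated to $2f_i$ bits. Abbreviate $h_i(x,w)=H^{r_i,f_i}_w(x)|_m$.

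\paragraph{Construction.}
\begin{enumerate}
\item Put $v=H^{2,f_0}_{y_0}(x)|_\ell$, and view it in $\F$ by padding. Put $a=P_y(v)$ and $b=P_{y_b}(v)|_m$.
\item The pair $(v,a)$ has $2\ell+m\le R\lambda/2$ bits. Encode it as $(a_1,\ldots,a_R)\in\F_{2^\lambda}^R$ with a Reed--Solomon code of dimension $R/2$. Distinct codewords differ in more than $R/2$ positions.
\item For each \emph{stage} $i=1,\ldots,R$, put $w_i=G_i((v,a_i),y_i)$.
\item Output $\nm(x,y)=b+\sum_{i=1}^Rh_i(x,w_i)$, with addition in $\F_2^m$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Apply Lemma~\ref{lem:xor} for each fixed $y$, using the character sum estimate in Theorem~\ref{thm:char}. Averaging over $y$ gives error at most $4\cdot2^{-s-\lambda}+2^m\cdot2^{-m-s-\lambda}\le2^{-s}$.
\end{proof}

\section{A Second Moment Estimate}\label{sec:second}

The point of the following variant of the leftover hash lemma is that the entropy of $X$ pays only for $T$, $J$, and the two hash values. The transcript is paid for by the length of $Y$.

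\begin{theorem}\label{thm:second}
Let $\hinf(X)\ge k$, and let $Y$ be uniform on $\zo^d$ and independent of $X$. Let $\Pi$ be a transcript with at most $2^b$ values, and let the bit strings $T,J$ be functions of $(X,\Pi)$. Suppose that
\begin{itemize}
\item $\Ext:\zo^d\times\zo^{|T|}\to\zo^j$ is a strong $(\kappa,\eta)$-extractor, with $\kappa+2b+j+\log(1/\eta)\le d$;
\item the functions $h_w$, for $w\in\zo^j$, output $\log M$ bits and satisfy $\Pr_w[h_w(x)=h_w(\tilde x)]\le1/M+\eta$ for all $x\ne\tilde x$.
\end{itemize}
Let $W=\Ext(Y,T)$, and let $W'\in\zo^j$ be any function of $(Y,J)$. Then
\[
\dist\bigl(h_W(X)\mid h_{W'}(X),T,J,Y\bigr)\le2\,\dist(T\mid J,\Pi)+\frac M2\Bigl(2^{|T|+|J|-k}+12\eta\Bigr)^{1/2}.
\]
\end{theorem}

\begin{proof}
Write $p(x)=\Pr[X=x]$ and $N=2^{|T|}$. Let $\mathcal X_\pi(t,\omega)$ be the set of $x\in\mathcal X_\pi$ for which $(T,J)=(t,\omega)$ under the transcript $\pi$. Let $\mu_\pi(t,\omega)$ be its mass under $p$, and let $\mu_\pi(\omega)=\sum_t\mu_\pi(t,\omega)$. Then
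\[
q_y(\omega):=\Pr[J=\omega\mid Y=y]=\sum_{\pi:\,y\in\mathcal Y_\pi}\mu_\pi(\omega).
\]
Terms of mass zero are omitted below. Call $(\pi,t,\omega)$ \emph{light} if $\mu_\pi(t,\omega)\le2\mu_\pi(\omega)/N$. By (D5), the triple $(\Pi,T,J)$ is light except with probability $2\,\dist(T\mid J,\Pi)$.

A triple $(y,t,\omega)$ determines the keys $w$ and $w'$. Let $\mathcal S_{y,t,\omega}$ be the union of the sets $\mathcal X_\pi(t,\omega)$ for which $y\in\mathcal Y_\pi$ and $(\pi,t,\omega)$ is light. Define
\[
D_{y,t,\omega}(z,z')=\sum_{x\in\mathcal S_{y,t,\omega}}p(x)\,\one[h_{w'}(x)=z']\Bigl(\one[h_w(x)=z]-\frac1M\Bigr).
\]
The distance in the theorem is at most $2\,\dist(T\mid J,\Pi)+\frac12\E_y\sum_{t,\omega}\|D_{y,t,\omega}\|_1$. For each $y$, the weights $q_y(\omega)/N$ sum to $1$ over $(t,\omega)$. So Cauchy--Schwarz gives
\[
\Bigl(\E_y\sum_{t,\omega}\|D_{y,t,\omega}\|_1\Bigr)^2\le M^2\Theta,
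\qquad\text{where}\quad\Theta=\E_y\sum_{t,\omega}\frac N{q_y(\omega)}\|D_{y,t,\omega}\|_2^2 .
\]
It remains to show that $\Theta\le2^{|T|+|J|-k}+12\eta$. We expand
\[
\|D_{y,t,\omega}\|_2^2=\sum_{x,\tilde x\in\mathcal S_{y,t,\omega}}p(x)p(\tilde x)\,\one[h_{w'}(x)=h_{w'}(\tilde x)]\Bigl(\one[h_w(x)=h_w(\tilde x)]-\frac1M\Bigr).
\]
For fixed $y$ and $\omega$, the terms with $x=\tilde x$ sum over $t$ to at most $2^{-k}q_y(\omega)$. They therefore contribute at most $2^{|T|+|J|-k}$ to $\Theta$.

Group the terms with $x\ne\tilde x$ by the transcripts $\pi,\tilde\pi$ of $(x,y)$ and $(\tilde x,y)$, and by $\omega$ and $w'$. For one such group, put
\[
g(y)=\frac{2^{-d}}{q_y(\omega)}\,\one\bigl[y\in\mathcal Y_\pi\cap\mathcal Y_{\tilde\pi},\ W'(y,\omega)=w'\bigr].
\]
This function does not depend on $t$, $x$, or $\tilde x$, and it satisfies $\|g\|_\infty\le2^{-d}/\mu_{\tilde\pi}(\omega)$. In the notation of Lemma~\ref{lem:weights}, for every $t$ and all $x\ne\tilde x$,
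\[
\sum_yg(y)\Bigl(\one[h_{\Ext(y,t)}(x)=h_{\Ext(y,t)}(\tilde x)]-\frac1M\Bigr)\le\eta\|g\|_1+\delta_g(t).
\]
The right side is nonnegative, so after using this bound we may drop the factor $\one[h_{w'}(x)=h_{w'}(\tilde x)]$. A value $t$ occurs in the group only if $(\pi,t,\omega)$ and $(\tilde\pi,t,\omega)$ are both light. Its pairs $(x,\tilde x)$ then have total mass at most $4\mu_\pi(\omega)\mu_{\tilde\pi}(\omega)/N^2$. By Lemma~\ref{lem:weights}, the group contributes at most
\[
4\mu_\pi(\omega)\mu_{\tilde\pi}(\omega)\,\E_t\bigl[\eta\|g\|_1+\delta_g(t)\bigr]
\le8\eta\,\mu_\pi(\omega)\mu_{\tilde\pi}(\omega)\|g\|_1+4\cdot2^{\kappa-d}\mu_\pi(\omega).
\]
Summing over all groups,
\[
\sum\mu_\pi(\omega)\mu_{\tilde\pi}(\omega)\|g\|_1=\E_y\sum_\omega\frac{q_y(\omega)^2}{q_y(\omega)}=1,
\qquad\sum\mu_\pi(\omega)\le2^{2b+j}.
\]
So the terms with $x\ne\tilde x$ contribute at most $8\eta+4\cdot2^{\kappa+2b+j-d}\le12\eta$.
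\end{proof}

\section{A Character Sum Estimate}\label{sec:char}

We use the construction and parameters of Section~\ref{sec:small}. Fix a source $X$ with $p(x)=\Pr[X=x]\le2^{-k}$, and a map $\adv$ without fixed points.

\begin{theorem}\label{thm:char}
There are sets $\mathcal G_y\subseteq\zo^n$ with $\Pr[X\notin\mathcal G_Y]\le4\cdot2^{-s-\lambda}$ such that, for every $y$ and all characters $\chi\ne1$ and $\chi'$,
\[
\Bigl|\sum_{x\in\mathcal G_y}p(x)\,\chi(\nm(x,y))\,\chi'(\nm(x,\adv(y)))\Bigr|\le2^{-m-s-\lambda}.
\]
\end{theorem}

A pair $(y_0,y_0')$ partitions $\zo^n$ into \emph{cells} according to the value of $(v,v')$. For a cell $\mathcal C$, put $\nu(\mathcal C)=(2^{-k}p(\mathcal C))^{1/2}$. Call the cell \emph{heavy} if $\Pr[V=v\mid Y_0=y_0]>2^{1-\ell}$.

By Lemma~\ref{lem:hash}(a), the mean collision probability of $V$ given $Y_0$ is at most $2^{-\ell}+2^{1-k}$. Hence $\dist(V\mid Y_0)\le\frac12\cdot2^{(\ell+1-k)/2}$, and (D5) gives
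\begin{equation}\label{eq:heavy}
\Pr[X\text{ lies in a heavy cell}]\le2^{-s-\lambda}.
\end{equation}

\subsection{Cancellation within a cell}

We say that keys $(w_j,w_j')_{j\le R}$ \emph{balance} a cell $\mathcal C$ if, for all $\chi\ne1$ and $\chi'$,
\begin{equation}\label{eq:cell}
\Bigl|\sum_{x\in\mathcal C}p(x)\prod_{j=1}^R\chi(h_j(x,w_j))\,\chi'(h_j(x,w_j'))\Bigr|\le2^{2\lambda}\nu(\mathcal C).
\end{equation}
We say that stage $i$ \emph{fails} on $\mathcal C$ if some keys of the following form do not balance $\mathcal C$.
\begin{itemize}
\item For $j\le i$, we have $w_j=G_j((v,\alpha_j),y_j)$ and $w_j'=G_j((v',\alpha_j'),y_j')$. The symbols $\alpha_j,\alpha_j'\in\F_{2^\lambda}$ are arbitrary, subject to $\alpha_i\ne\alpha_i'$.
\item For $j>i$, the keys $w_j,w_j'$ are arbitrary.
\end{itemize}
This property depends only on the cell and on $(y_j,y_j')_{0\le j\le i}$. It makes sense for arbitrary such strings, whether or not they arise from $\adv$.

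\begin{lemma}\label{lem:stages}
With probability at most $2^{-s-\lambda}$ over $(X,Y)$, the source $X$ lies in a non-heavy cell on which at least $R/2$ stages fail.
\end{lemma}

\begin{proof}
Write $\Theta_i=(Y_j,Y_j')_{0\le j\le i}$. Fix a stage $i$, a value of $\Theta_{i-1}$, a cell $\mathcal C$, and a key $w_i'$. Let $\mathcal B(\mathcal C,w_i')$ be the set of keys $w_i$ for which \eqref{eq:cell} is violated for some symbols $(\alpha_j,\alpha_j')_{j<i}$, some keys $(w_j,w_j')_{j>i}$, and some $\chi\ne1$ and $\chi'$.

For each choice of these data, the sum in \eqref{eq:cell} is $\sum_xc(x)\chi(h_i(x,w_i))$, where $|c|=p\,\one_{\mathcal C}$ and $c$ does not depend on $w_i$. Thus $\|c\|_2\le\nu(\mathcal C)$ and $\|c\|_1\le2^{k/2}\nu(\mathcal C)$. By Lemma~\ref{lem:hash}(b) and Markov's inequality, the fraction of keys $w_i$ that violate \eqref{eq:cell} is at most $(r_i^{r_i/2}+1)2^{-2\lambda r_i}\le2^{-\lambda r_i}$. There are at most $2^{2R\lambda+2m+4\sum_{j>i}f_j}$ choices of the data. So $\mathcal B(\mathcal C,w_i')$ has density at most $2^{-4\lambda}$.

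Stage $i$ fails on $\mathcal C$ exactly when, for some $\alpha\ne\alpha'$,
\begin{equation}\label{eq:fail}
G_i((v,\alpha),y_i)\in\mathcal B\bigl(\mathcal C,\,G_i((v',\alpha'),y_i')\bigr).
\end{equation}

Now fix a set $I$ of $R/2$ stages. Let $\mathcal F_i$ be the union of the non-heavy cells on which every stage $j\in I$ with $j\le i$ fails. Let $\phi_i=p(\mathcal F_i)$. Both are determined by $\Theta_i$. We always have $\phi_i\le\phi_{i-1}$, with equality if $i\notin I$. Put $\rho=2^{1-s-2\lambda}$. We claim that
\begin{equation}\label{eq:rec}
\E\,\phi_i\le2^{-\lambda}\,\E\,\phi_{i-1}+2\rho\qquad(i\in I).
\end{equation}

By the definition of $B_i$, the values of $\Theta_{i-1}$ with probability below $2^{-B_i}$ have total probability at most $2^{-2f_i}\le\rho$. The values with $\phi_{i-1}<\rho$ contribute at most $\rho$ to $\E\,\phi_i$.

Condition on any other value of $\Theta_{i-1}$, and condition $X$ on $\mathcal F_{i-1}$. Then $X$ and $Y$ are still independent, and $\hinf(Y_i)\ge(K-1)B_i$. Each value of $V$ has probability at most $2^{1-\ell}/\rho=2^{-4K\lambda}$. For fixed $\alpha\ne\alpha'$, apply Lemma~\ref{lem:key} with $A=(V,\alpha)$ and $A'=(V',\alpha')$. It shows that \eqref{eq:fail} holds for the cell of $X$ with probability at most $2\cdot2^{-4\lambda}$. Summing over $\alpha,\alpha'$, the conditional mean of $\phi_i/\phi_{i-1}$ is at most $2^{1-2\lambda}\le2^{-\lambda}$. This proves \eqref{eq:rec}.

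Since $\lambda R/2\ge2k\ge s+2\lambda$, iterating \eqref{eq:rec} gives
\[
\E\,\phi_R\le2^{-\lambda R/2}+4\rho\le9\cdot2^{-s-2\lambda}.
\]
There are at most $2^R\le2^{\lambda-4}$ sets $I$, and the lemma follows.
\end{proof}

\subsection{Cancellation between cells}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Call a tuple $(y_*,y_*',v,v',a,a')$ \emph{good} if
\begin{enumerate}
\item[(i)] the cell $(v,v')$ is not heavy,
\item[(ii)] fewer than $R/2$ stages fail on it, and
\item[(iii)] $(v,a)\ne(v',a')$.
\end{enumerate}
In the actual executions, (iii) can fail only if $v$ is a root of $P_y-P_{y'}$. The non-heavy cells for which this happens have mass at most $d\,2^{1-\ell}\le2^{-s-\lambda}$. By \eqref{eq:heavy} and Lemma~\ref{lem:stages}, the actual tuple is good except with probability $3\cdot2^{-s-\lambda}$.

Every tuple determines keys through Steps 2 and 3 of the construction. For a good tuple, the codewords of $(v,a)$ and $(v',a')$ differ in more than $R/2$ positions. One of these is a stage that does not fail, so the keys balance the cell. Let $S_{\chi,\chi'}(y_*,y_*',v,v',a,a')$ be the sum inside \eqref{eq:cell} if the tuple is good, and $0$ otherwise. For $\chi\ne1$, its absolute value is then always at most $2^{2\lambda}\nu(\mathcal C)$.

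Fix $y_*$, and fix arbitrary $y_*'$, $v'$, $a'$, $\chi\ne1$, and $\chi'$. Let $p'(v')$ be the total mass of the cells with second coordinate $v'$. For uniform $(y_a,y_b)$, consider
\[
\Sigma=\sum_v\chi\bigl(P_{y_b}(v)|_m\bigr)\,S_{\chi,\chi'}\bigl(y_*,y_*',v,v',P_y(v),a'\bigr).
\]
At any $r$ distinct points, the values of $P_{y_b}$ are independent and uniform. Given $y_b$, so are the values of $P_y$, because $y_a$ supplies its lowest $r$ coefficients. Hence the terms of $\Sigma$ are $r$-wise independent and symmetric about zero. Only tuples with even multiplicities contribute to the $r$th moment, so
\[
\E\,\Sigma^r\le r^{r/2}\bigl(2^{4\lambda-k}p'(v')\bigr)^{r/2}.
\]
Since $r\le2^\lambda$, Markov's inequality shows that
\begin{equation}\label{eq:row}
|\Sigma|\le2^{4\lambda}\bigl(2^{-k}p'(v')\bigr)^{1/2}
\end{equation}
except with probability $2^{-\lambda r}$.

There are at most $2^{|y_*|+2\ell+3m}$ choices of $(y_*',v',a',\chi,\chi')$, and $2\ell+3m+s+\lambda\le2k$. By the choice of $r$, for all but a $2^{-s-\lambda}$ fraction of seeds $y$, inequality \eqref{eq:row} holds for all these choices at once. For the exceptional seeds, let $\mathcal G_y=\emptyset$. For the others, let $\mathcal G_y$ be the union of the cells whose actual tuples are good. Then $\Pr[X\notin\mathcal G_Y]\le4\cdot2^{-s-\lambda}$.

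Fix a non-exceptional $y$, and split the sum in the theorem according to $v'$. Since $y'=\adv(y)$ is fixed, $v'$ determines $a'$ and $b'$. The corresponding part of the sum is thus $\chi'(b')$ times one of the sums $\Sigma$. By \eqref{eq:row} and Cauchy--Schwarz, the total has absolute value at most
\[
2^{4\lambda-k/2}\sum_{v'}p'(v')^{1/2}\le2^{4\lambda+(\ell-k)/2}=2^{-m-s-\lambda}.\qedhere
\]
\end{proof}

\section{Application to Privacy Amplification}\label{sec:pa}

Alice and Bob share $X\in\zo^n$. Eve controls the channel and holds classical information $E$ with $\thinf(X\mid E)\ge k$. Her view consists of $E$ and the messages. She is not shown either party's output, so robustness is in the pre-application sense of \cite{DLWZ}.

\begin{theorem}\label{thm:pa}
For every constant $\xi>0$ there is a constant $C$ such that, for positive integers $s$ with $(7+\xi)s+C\log n\le k\le n-1$, there is a polynomial-time two-round protocol with the following properties. Bob outputs $k-4s-O(\log n)$ bits that are $2^{-s}$-close to uniform given Eve's view. If Eve is passive, Alice outputs the same key. For every Eve, Alice accepts a different key with probability at most $2^{-s}$.
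\end{theorem}

\begin{proof}
We first allow for side information, by an argument known for ordinary extractors \cite{Vad}. Fix a $(k,\eps)$-non-malleable extractor and a map $\adv$. The error $\Phi(p)$ on a source distribution $p$ extends to a seminorm in $p$. If $\|p\|_\infty>2^{-k}$, put $t=2^{-k-1}/\|p\|_\infty$ and let $u$ be the uniform distribution. Both $u$ and $tp+(1-t)u$ have min-entropy at least $k$, so $t\Phi(p)\le2\eps$. Thus $\Phi(p)\le\eps+4\eps\,2^k\|p\|_\infty$ for every $p$. Averaging over $E$ gives error at most $5\eps$, even if $\adv$ depends on $E$.

We now use the protocol of Dodis and Wichs \cite{DW}. Let $v=s+\lceil\log n\rceil+1$. Take a one-time message authentication code for $n$-bit messages with $2v$-bit keys and forging probability at most $\lceil n/v\rceil2^{-v}\le2^{-s-1}$ (see \cite{KR}). Take $\nm$ from Theorem~\ref{thm:error}, with $\xi/3$ in place of $\xi$, $m=2v$, and $\eps=2^{-s}/10$.

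Alice sends a uniform seed $Y$, and Bob receives $Y'$. Bob sends a uniform $W'\in\F_{2^n}$, with its tag under the key $R'=\nm(X,Y')$. Alice receives some $W$ and a tag, and rejects unless the tag is valid under $R=\nm(X,Y)$. Alice and Bob output the first $k-2v-2s$ bits of the products $WX$ and $W'X$, respectively.

We may take Eve to be deterministic, so $Y'$ is a function of $(E,Y)$. Let $\adv(Y)=Y'$ when $Y'\ne Y$, and let $\adv$ flip the first bit otherwise. At a cost of $5\eps=2^{-s-1}$, replace $R$ by a uniform key independent of $(E,Y,\nm(X,\adv(Y)))$. Eve then sees at most one tag under $R$, namely that of $W'$. So she makes Alice accept some $W\ne W'$ with probability at most $2^{-s-1}$.

Finally, Eve's view is a function of $(E,Y,R',W')$, and $\thinf(X\mid E,Y,R')\ge k-2v$. The average-case leftover hash lemma \cite{DORS} gives the secrecy of Bob's key.
\end{proof}

\section{Future Directions}

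Two gaps remain. The first is the coefficient $3$ in Theorem~\ref{thm:error}, where the existence bound has $2$. Our proof loses the difference in its last step, which uses the triangle inequality over $v'$.

The second is the seed length in Theorem~\ref{thm:loss}. By Theorem~\ref{thm:reduction}, seed length $O(\log(n/\eps))$ would follow from ordinary strong extractors with that seed length and entropy loss $O(\log((\log n)/\eps))$. Conversely, the argument for \eqref{eq:limit} turns such a non-malleable extractor into an ordinary one with optimal loss.

\begin{thebibliography}{DLWZ14}\small

\bibitem[AGHP92]{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad, and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures and Algorithms}, 3, 1992.

\bibitem[BBR88]{BBR} C.~H. Bennett, G.~Brassard, and J.-M. Robert. Privacy amplification by public discussion. \emph{SIAM J. Comput.}, 17, 1988.

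\bibitem[CGL16]{CGL} E.~Chattopadhyay, V.~Goyal, and X.~Li. Non-malleable extractors and codes, with their many tampered extensions. In \emph{STOC}, 2016.

\bibitem[CL16]{CL} E.~Chattopadhyay and X.~Li. Explicit non-malleable extractors, multi-source extractors and almost optimal privacy amplification protocols. In \emph{FOCS}, 2016.

\bibitem[Coh15]{Coh} G.~Cohen. Non-malleable extractors -- new tools and improved constructions. ECCC TR15-183, 2015.

\bibitem[CRS11]{CRS} G.~Cohen, R.~Raz, and G.~Segev. Non-malleable extractors with short seeds and applications to privacy amplification. ECCC TR11-096, 2011.

\bibitem[DLWZ14]{DLWZ} Y.~Dodis, X.~Li, T.~D. Wooley, and D.~Zuckerman. Privacy amplification and non-malleable extractors via character sums. \emph{SIAM J. Comput.}, 43, 2014. Preliminary version in \emph{FOCS}, 2011.

\bibitem[DORS08]{DORS} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 38, 2008.

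\bibitem[DW09]{DW} Y.~Dodis and D.~Wichs. Non-malleable extractors and symmetric key cryptography from weak secrets. In \emph{STOC}, 2009.

\bibitem[GS18]{GS} T.~Gur and I.~Shinkar. An entropy lower bound for non-malleable extractors. arXiv:1801.03200, 2018.

\bibitem[GUV09]{GUV} V.~Guruswami, C.~Umans, and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56, 2009.

\bibitem[ILL89]{ILL} R.~Impagliazzo, L.~Levin, and M.~Luby. Pseudo-random generation from one-way functions. In \emph{STOC}, 1989.

\bibitem[KR09]{KR} B.~Kanukurthi and L.~Reyzin. Key agreement from close secrets over unsecured channels. In \emph{EUROCRYPT}, 2009.

\bibitem[Li12]{Li12} X.~Li. Non-malleable extractors, two-source extractors and privacy amplification. In \emph{FOCS}, 2012.

\bibitem[Li17]{Li17} X.~Li. Improved non-malleable extractors, non-malleable codes and independent source extractors. In \emph{STOC}, 2017.

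\bibitem[Li23]{Li23} X.~Li. Two source extractors for asymptotically optimal entropy, and (many) more. In \emph{FOCS}, 2023. Theorem numbers refer to arXiv:2303.06802.

\bibitem[Li26]{Li26} X.~Li. Asymptotically optimal two source extractors for arbitrary constant entropy rate. arXiv:2611.32086, 2026.

\bibitem[NN93]{NN} J.~Naor and M.~Naor. Small-bias probability spaces: Efficient constructions and applications. \emph{SIAM J. Comput.}, 22, 1993.

\bibitem[Rao07]{Rao} A.~Rao. An exposition of Bourgain's 2-source extractor. ECCC TR07-034, 2007.

\bibitem[Raz05]{Raz} R.~Raz. Extractors with weak random seeds. In \emph{STOC}, 2005.

\bibitem[RRV02]{RRV} R.~Raz, O.~Reingold, and S.~Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. \emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem[RT00]{RT} J.~Radhakrishnan and A.~Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. \emph{SIAM J. Discrete Math.}, 13, 2000.

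\bibitem[Vad12]{Vad} S.~Vadhan. Pseudorandomness. \emph{Foundations and Trends in Theoretical Computer Science}, 7, 2012.

\bibitem[WZ99]{WZ} A.~Wigderson and D.~Zuckerman. Expanders that beat the eigenvalue bound: Explicit construction and applications. \emph{Combinatorica}, 19, 1999.

\end{thebibliography}

\end{document}
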